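# Removing the Bias of Least Squares at No Cost in Random-X Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regression function is nonlinear, the prediction error of least squares contains a bias term that does not vanish as the sample grows. Flexible methods remove it, and are expected to pay for this when the linear model happens to be right. We ask how much of the bias can be removed with no payment at all. Call a procedure *safe* if its Random-X prediction error is at most that of least squares, for every sample size and every joint distribution of the $p$ covariates and the response. For $p\le2$, a safe procedure equals least squares almost everywhere once $n\ge p+4$. For every $p\ge3$, we construct a single safe procedure that asymptotically removes a positive part of the bias of every nonlinear regression function, assuming only second moments and a full-rank design. It removes all of the bias when the nonlinearity is spread over a region of large enough total leverage. A restriction of this kind is necessary, and no safe procedure is universally consistent. The main tool is a deterministic inequality: on well-spread designs with $p\ge3$, one predictor has smaller leave-one-out error than least squares for every response vector that is not fitted exactly.

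## 1 Introduction

Rosset and Tibshirani (2020) split the Random-X prediction error of a regression procedure into five parts,
$$
\mathrm{ErrR}=\sigma^2+B+V+B^++V^+ .
$$
These are the noise level, the Same-X bias and variance, and the excess bias and variance due to predicting at a new covariate value. They study this decomposition for least squares without assuming that the linear model is correct. With $p$ fixed, the terms $V,B^+,V^+$ are typically of order $1/n$. The bias $B$ tends to a positive limit unless the regression function is linear, and no predictor that is linear in $x$ can reduce this limit.

The usual view is that reducing $B$ means accepting more variance, and so doing worse than least squares somewhere. We ask whether this is so. *If we refuse to do worse than least squares for any distribution, at any sample size, how much of $B$ can we still remove?*

The answer has three parts.

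- With one or two covariates, none of it can be removed (Theorem 1).
- With three or more, one procedure removes a positive part of it for every nonlinear regression function, and all of it if the nonlinearity is spread widely enough (Theorem 4).
- In any dimension, a nonlinearity confined to a region of small total leverage must be left mostly in place (Theorem 2).

The threshold $p=3$ is that of Stein's paradox. We show that shrinkage yields a small surplus in ordinary cross-validation (OCV) error for every response vector (Theorem 3). This surplus is asymptotically negligible, but it covers the worst-case cost of a nonlinear correction whose benefit is of constant order. The constants in our construction are far too small for practical use, so these are results about what is possible.

### 1.1 Notation and assumptions

The pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=0,\dots,n$, are i.i.d. from $P$. A procedure uses pairs $1,\dots,n$ to build a function $\hat f_n$, and $\mathrm{ErrR}(\hat f_n)=\mathbb E(y_0-\hat f_n(x_0))^2\in[0,\infty]$. We write $\hat f_n^{\rm ls}$ for least squares, with the minimum-norm solution if the design is singular. An intercept counts as one of the $p$ covariates. A procedure is **safe** if
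$$
\mathrm{ErrR}(\hat f_n)\le \mathrm{ErrR}(\hat f_n^{\rm ls})\quad\text{for all $n$ and all $P$.}
$$
This includes nonlinear, heteroskedastic, heavy-tailed and discrete distributions.

Assumptions are needed only to measure gains. Let $Q$ be the law of $x$. We call $P$ *standard* if $x$ and $y$ have finite second moments and $Q$ gives no mass to any proper linear subspace, so that the design has full rank almost surely when $n\ge p$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(Q)$. For vectors, matrices and tensors, $|\cdot|$ is the entrywise Euclidean norm and a dot is the matching inner product.

Let $f(x)=\mathbb E(y|x)$, let $f_L$ be its projection onto the linear functions, and let $g=f-f_L$. The limit of the bias $B$ is $\|g\|^2$. With $\Sigma=\mathbb E xx^T$, the *leverage function* is
$$
\ell(x)=x^T\Sigma^{-1}x,\qquad \mathbb E\,\ell=p .
$$
The *overlap* $\omega(Q)$ is the minimum of $\mathbb E|u(x)u'(x)|$ over linear functions $u,u'$ of unit norm. It is positive for standard $P$, and equals $2/\pi$ for centered normal $Q$ in every dimension $p\ge2$.

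### 1.2 Related work

The closest results concern shrinkage. Following Stein (1956), the inadmissibility of least squares for Random-X prediction was established by Stein (1960) and Baranchik (1973) for jointly normal data. Dicker (2013) treats this model in high dimensions. Brown (1990) showed that randomness of the design can itself create inadmissibility, and Huber and Leeb (2013) showed that James–Stein shrinkage can lose out of sample when the design is held fixed. These works assume a correct linear model, so there is no bias to remove. So do the recent comparisons of Wu et al. (2025) and Kim et al. (2026), where domination is up to constant factors.

For the class of all distributions, classical results point the other way: the sample mean and the empirical distribution function are admissible (Meeden, Ghosh and Vardeman, 1985; Cohen and Kuo, 1985). Aggregation can combine least squares with a flexible method, but its guarantees carry a positive remainder (Tsybakov, 2003). Safety requires a remainder of zero.

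Several of our tools are borrowed. Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021) use exchangeability and leave-one-out identities to analyze predictors that are nonlinear in $x_0$. Pursuing several targets while retaining domination goes back at least to George (1986), in the normal means model. Theorem 1 is an application of the method of Blyth (1951), in line with the admissibility results of James and Stein (1961). Theorem 2 uses rare contamination in the manner of Bahadur and Savage (1956). The weights in Section 4.2 are the exponential mechanism of McSherry and Talwar (2007).

## 2 Limits on safe bias reduction

### 2.1 One or two covariates

In low dimensions, the normal linear model alone leaves no room to move.

**Theorem 1.** *If $p\le2$, $n\ge p+4$ and $\hat f_n$ is safe, then $\hat f_n(x_0)=\hat f_n^{\rm ls}(x_0)$ for Lebesgue-almost all training data and $x_0$. Hence the two have the same error whenever $P$ has a density.*

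*Proof.* Take $x\sim N(0,I)$ and $y|x\sim N(x^T\beta,1)$. Let $X$ be the training design, $\hat\beta$ the least squares coefficients, and $\Delta=\hat f_n(x_0)-x_0^T\hat\beta$. Safety gives
$$
\mathbb E_\beta\Delta^2\le-2\,\mathbb E_\beta[\Delta\,x_0^T(\hat\beta-\beta)],
$$
and in particular $\mathbb E_\beta\Delta^2$ is bounded in $\beta$. The density $\varphi_\beta$ of the responses given $X$ satisfies $(\hat\beta-\beta)\varphi_\beta=(X^TX)^{-1}\nabla_\beta\varphi_\beta$. Multiply the display by $\psi(\beta)^2$, with $\psi$ smooth and compactly supported, integrate by parts in $\beta$, and apply Cauchy–Schwarz. This gives
$$
\int\psi^2\,\mathbb E_\beta\Delta^2\,d\beta\le16\,\mathbb E\,\mathrm{tr}[(X^TX)^{-2}]\int|\nabla\psi|^2d\beta .
$$
The inverse Wishart moment is finite for $n\ge p+4$. For $p\le2$, the last integral can be made arbitrarily small with $\psi=1$ on the unit ball. So $\mathbb E_\beta\Delta^2=0$ for some $\beta$. $\square$

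### 2.2 Nonlinearities of small leverage

A second obstruction is present in every dimension. An apparent nonlinearity may be cancelled by large responses that are too rare to have been observed.

**Theorem 2.** *Let $P$ be standard with $g\ne0$. Assume that $x,y$ have moments of all orders, and that $\limsup_n\mathbb E|n(X^TX)^{-1}|^k<\infty$ for every $k$, as holds for normal $Q$. Put*
$$
L=\big(\mathbb E\,|g|\sqrt\ell\,\big)^2/\|g\|^2 .
$$
*Then every safe procedure satisfies*
$$
\liminf_n\ \mathbb E\|\hat f_n-f\|^2\ge\|g\|^2\big(1-\sqrt{eL}\big)_+^2 .
$$

*Proof.* Let $d\neq0$ be a bounded function vanishing outside a compact subset of $\mathbb R^p\setminus\{0\}$. Set $K=\mathbb E|d|\sqrt\ell$ and $w=|d|\sqrt\ell/K$, so that $\mathbb Ew=1$. For large $n$, define $P_n$ by drawing $(x,y)\sim P$ and then, with probability $w(x)/n$, adding $nd(x)/w(x)$ to $y$. The regression function of $P_n$ is $f+d$.

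Under $P_n$ the response is $y+d(x)$ plus a conditionally centered term of variance at most $nd^2/w$. The least squares fit to $y+d(x)$ converges to the linear projection of $f+d$. The centered term adds to the risk at most
$$
\mathbb E\sum_{i=1}^n\frac{n\,d(x_i)^2}{w(x_i)}\,x_i^T(X^TX)^{-1}\Sigma(X^TX)^{-1}x_i\ \longrightarrow\ \mathbb E\frac{d^2\ell}{w}=K^2 .
$$
Both limits follow from the law of large numbers, and the moment assumptions give uniform integrability. By safety,
$$
\limsup_n\mathbb E_{P_n}\|\hat f_n-f-d\|^2\le\|g+d\|^2+K^2 .
$$

The law of the training data under $P_n$ is at least $\Pi_n=\prod_i(1-w(x_i)/n)$ times their law under $P$, and $\mathbb E_P\Pi_n^{-1}\to e$. By Cauchy–Schwarz,
$$
\limsup_n\mathbb E_P\|\hat f_n-f-d\|\le\sqrt{e(\|g+d\|^2+K^2)} .
$$
Letting $d\to-g$ in $L^2(Q)$ gives $\limsup_n\mathbb E_P\|\hat f_n-f_L\|\le\sqrt{eL}\,\|g\|$. The result follows from the triangle and Jensen inequalities. $\square$

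If $g$ vanishes outside a set $\mathcal A$, then $L\le\mathbb E[\ell 1_{\mathcal A}]$, the total leverage of $\mathcal A$. Thus no safe procedure is universally consistent. For example, with centered normal covariates and normal noise, none can learn the indicator of a small ball around the origin.

## 3 Improving on the OCV error of least squares

### 3.1 Leave-one-out rules

This section is deterministic. Fix a full-rank design $X\in\mathbb R^{N\times p}$ with nonzero rows $x_j$, and let $Y\in\mathbb R^N$ be arbitrary. Later $N=n+1$, and one row will be the test point. Let $H$ be the hat matrix, $h_j=H_{jj}$ and $r=(I-H)Y$. Let $\omega(X)$ be the minimum of $\sum_j|u_ju_j'|$ over unit vectors $u,u'$ in the column space of $X$. We assume
$$
p\ge3,\qquad\omega(X)\ge\kappa,\qquad\max_jh_j\le\eta^2,\qquad \eta\le1/10. \tag{1}
$$
Constants $C$, and those in $O(\cdot)$, depend only on $\kappa$. We read $0/0$ as $0$.

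Define unit vectors $v_j=(X^TX)^{-1/2}x_j/\sqrt{h_j}$, and put $c_{ij}=v_i\cdot v_j$ and
$$
b=(X^TX)^{-1/2}X^TY,\quad z_j=\sqrt{h_j}\,r_j,\quad t_j=\frac{z_j}{1-h_j},\quad s=|z|^2,\quad S=\sum_jz_j^2v_jv_j^T .
$$
Then
$$
\sum_jh_jv_jv_j^T=I,\qquad\sum_ih_ic_{ij}^2=1,\qquad\sum_jz_jv_j=0. \tag{2}
$$

By the OCV shortcut formula, the leave-one-out residuals are $e_j=r_j/(1-h_j)$. A superscript $(j)$ means that a quantity is computed after replacing $y_j$ by its leave-one-out prediction $y_j-e_j$. Such a quantity does not depend on $y_j$. Directly,
$$
b^{(j)}=b-t_jv_j,\qquad z^{(j)}_j=0,\qquad z_i^{(j)}=z_i+t_jh_ic_{ij}\quad(i\ne j).
$$
Writing $z^{[j]}$ for $z$ with its $j$th entry set to zero, we get from (2)
$$
|z^{(j)}-z^{[j]}|\le2\eta|z_j|,\qquad\sum_{i\ne j}\big|(z_i^{(j)})^2-z_i^2\big|\le C\eta|z_j|\sqrt s. \tag{3}
$$

A *rule* is a vector $\Gamma=\Gamma(Y)\in\mathbb R^N$ whose $j$th entry does not depend on $y_j$. We use it by adding $(1-h_j)\sqrt{h_j}\,\Gamma_j$ to the $j$th leave-one-out prediction. The sum of squared leave-one-out errors then falls by at least
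$$
2F(\Gamma)-|\Gamma|_h^2,\qquad\text{where}\quad F(\Gamma)=\sum_jz_j\Gamma_j,\quad|\Gamma|_h^2=\sum_jh_j\Gamma_j^2 . \tag{4}
$$

We also need the tensors
$$
Z=\sum_iz_iv_i^{\otimes3},\qquad\psi_j=v_j^{\otimes3}-\sum_ih_ic_{ij}v_i^{\otimes3}.
$$
Let $\Phi$ be the matrix with rows $\sqrt{h_i}\,v_i^{\otimes3}$. Its operator norm is at most $1$, because $\sum_ih_i(E\cdot v_i^{\otimes3})^2\le\sum_ih_i|E(v_i,\cdot,\cdot)|^2=|E|^2$ for any tensor $E$. Since $Z=\Phi^Tr$, and $(I-H)\Phi$ has rows $\sqrt{h_j}\,\psi_j$,
$$
|\psi_j|\le2,\qquad Z^{(j)}=Z-t_j\psi_j,\qquad\sum_jz_j\psi_j=Z,\qquad\sum_jh_j(\psi_j\cdot E)^2\le|E|^2. \tag{5}
$$
Finally, put
$$
A=\sqrt{|b|^2+|Z|^2}\le|Y|,\qquad W=\frac{s^2}{A^2+s}.
$$
Our aim is a rule for which (4) is at least a multiple of $W$.

### 3.2 An exact cubic identity

The James–Stein rule is roughly $\Gamma_j=-s^{(j)}v_j\cdot b^{(j)}/|b^{(j)}|^2$. For large $|b|$, its $F$ contains a term of order $1/|b|$ and of either sign, which swamps the gain of order $1/|b|^2$. We replace $s^{(j)}v_j$ by a vector for which this term vanishes identically.

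**Lemma 1.** *There are $a_{ij}\in\mathbb R^p$, depending only on $X$, with $a_{jj}=0$ and $|a_{ij}-(v_j-c_{ij}v_i)|\le8\eta^2|c_{ij}|$, such that the vectors $\xi_j=\sum_ia_{ij}(z_i^{(j)})^2$ satisfy, for all $Y$,*
$$
\sum_jz_j\xi_j=0,\qquad|\xi_j-(sI-S)v_j|\le C\eta s .
$$

*Proof.* For an array $a$ with zero diagonal, write $[a]=\sum_{i,j}a_{ij}z_i^2z_j$. Expand $(z_i^{(j)})^2$, and substitute $z_j^3=-z_j^2\sum_{i\ne j}c_{ij}z_i$, which follows from (2). This gives $\sum_jz_j\xi_j=[a+\mathcal Ta]$, where $\mathcal Ta$ has zero diagonal and
$$
(\mathcal Ta)_{ji}=c_{ij}\bigg(\frac{2h_ia_{ij}}{1-h_j}-\frac{\sum_kh_k^2c_{kj}^2a_{kj}}{(1-h_j)^2}\bigg),\qquad i\ne j .
$$
Thus $|(\mathcal Ta)_{ji}|\le4\eta^2|c_{ij}|\max_{k,l}|a_{kl}|$.

The array $a^0_{ij}=(I-v_iv_i^T)v_j$ has zero diagonal, and $[a^0]=0$ by (2). Take $a=(I+\mathcal T)^{-1}a^0$, defined by its Neumann series. Then $\max|a_{ij}|\le2$ and $a-a^0=-\mathcal Ta$, which proves the identity and the bound on $a_{ij}$. The bound on $\xi_j$ follows from (3) and $\sum_ia^0_{ij}z_i^2=(sI-S)v_j$. $\square$

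For the rule $U^0_j=-\xi_j\cdot b^{(j)}$, the lemma gives
$$
F(U^0)=\sum_jz_jt_j\,\xi_j\cdot v_j=s^2-|S|^2+O(\eta s^2). \tag{6}
$$

### 3.3 Accounting for uneven residuals

The gain in (6) disappears when $S$ has rank one. We use the overlap of the design to repair this. Define three rules by
$$
U^1_j=-Z^{(j)}\cdot(v_j\otimes S^{(j)}),\qquad U^2_j=s^{(j)}\,Z^{(j)}\cdot\psi_j,\qquad U^3_j=-v_j\cdot\sum_i(z_i^{(j)})^3v_i .
$$

**Lemma 2.** *Let $\lambda=10^{-3}$. There is $\Lambda=\Lambda(\kappa)$ such that, for $\eta$ small enough in terms of $\kappa$, the rule $U=U^0+\kappa^{-2}U^1+\lambda U^2+\Lambda U^3$ satisfies*
$$
F(U)\ge0.65\,s^2+\tfrac12\lambda s|Z|^2 .
$$

*Proof.* Work in an eigenbasis of $S$, with eigenvalues $s_1,\dots,s_p$. By (2),
$$
\begin{aligned}
|S|^2-\sum_ih_i(v_i^TSv_i)^2&=\sum_{k<l}(s_k-s_l)^2\sum_ih_iv_{ik}^2v_{il}^2\\
&\ge\frac{\kappa^2}{p}\sum_{k<l}(s_k-s_l)^2=\kappa^2\Big(|S|^2-\frac{s^2}p\Big).
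\end{aligned} \tag{7}
$$
The inequality is Cauchy–Schwarz, using $\sum_ih_i=p$ and $\sum_ih_i|v_{ik}v_{il}|\ge\kappa$.

Let $m_4=\sum_jz_j^4$. By (3), both $|S^{(j)}-S|$ and $|s^{(j)}-s|$ are at most $z_j^2+C\eta|z_j|\sqrt s$. Also $\sum_j|z_j|^3\le\sqrt{sm_4}$. So replacing $S^{(j)},s^{(j)}$ by $S,s$ changes $F(U^1)$ and $F(U^2)$ by at most $C\mathcal E$, where
$$
\mathcal E=(|Z|+\sqrt s)\sqrt s\,(\sqrt{m_4}+\eta s).
$$
After this replacement, (2) and (5) turn $F(U^1)$ into $\sum_jz_jt_j\,\psi_j\cdot(v_j\otimes S)$. Up to $O(\eta s^2)$, this is the left side of (7). Likewise $F(U^2)$ becomes $s|Z|^2-s\sum_jz_jt_j|\psi_j|^2$. Hence
$$
F(U^1)\ge\kappa^2(|S|^2-s^2/p)-C\mathcal E,\qquad F(U^2)\ge s|Z|^2-5s^2-C\mathcal E .
$$
By (2) and (3),
$$
F(U^3)=\sum_jz_jv_j\cdot\sum_i\big(z_i^3-(z_i^{(j)})^3\big)v_i\ge m_4-C\eta s^2 .
$$

The multiples of $\mathcal E$ appearing in $F(U)$ total at most $\frac12\lambda s(|Z|^2+s)+\Lambda(m_4+\eta^2s^2)$, for a suitable $\Lambda(\kappa)$. Adding (6), we find
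$$
F(U)\ge(1-1/p-6\lambda-C\eta)s^2+\tfrac12\lambda s|Z|^2 .
$$
The claim follows since $p\ge3$. $\square$

### 3.4 Accounting for large residuals

We will divide $U$ by a quadratic quantity and expand. The expansion fails when one residual is comparable to $|b|$, and a separate rule is needed there.

Let $R\ge10$ and assume $\eta\le R^{-2}$. Define a norm $|\cdot|_*$ and two scales by
$$
|z|_*=\min_{z=z'+z''}\big(|z'|_1+R|z''|\big),\qquad M=\max\{|z|_*,|Z|/2\},\qquad T=\max\{|b|,M\},
$$
where $|\cdot|_1$ is the $\ell_1$ norm. Then $\sqrt s\le|z|_*\le R\sqrt s$. By (3) and (5),
$$
|M^{(j)}-M|,\ |T^{(j)}-T|\le(1+2/R)|z_j| . \tag{8}
$$

**Lemma 3.** *For each $\delta\in(0,1)$ there is $\gamma>0$ with the following property. For every $\epsilon\in(0,1)$ and all $R\geq R_0(\delta,\epsilon)$, there is a rule $\Omega$ with*
$$
F(\Omega)\ge\gamma T^2\,1\{\sqrt s>\delta T\}-\epsilon\,\frac{s^2}{T^2},\qquad|\Omega|_h^2\le C_{\delta,\epsilon}\,\frac{s^2}{T^2}.
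$$

*Proof.* Put $d=\delta^2/4$, $\gamma=d^4/4$, $\epsilon'=\epsilon/12$ and $\mu_0=de^{-1/\epsilon'}$. Define
$$
w(\mu)=\min\{\mu,d\}\cdot\min\big\{1,(1+\epsilon'\log(\mu/d))_+\big\},\qquad G(z,T)=\sum_iz_i\,w(|z_i|/T)\,v_i,
$$
and let $\Omega_j=-v_j\cdot G(z^{(j)},T^{(j)})$.

The function $w$ is nondecreasing, vanishes on $[0,\mu_0]$, and satisfies $w(\mu)\le\mu$ and $w'\le2$. Hence, on the convex cone $\{|z|\le T\}$, we have $|G|\le|z|$, and $G$ is Lipschitz with an absolute constant. In particular $|G^{(j)}-G|\le C|z_j|$, and so $|\Omega|_h\le C\sqrt s$.

If $\sqrt s\le\mu_0T/4$, then $|z^{(j)}|\le\mu_0T^{(j)}$ for all $j$. Then $\Omega=0$ and both claims hold. Assume from now on that $\sqrt s>\mu_0T/4$. The second claim follows at once. For the first, rescale so that $T=1$.

*Reduction to a scalar inequality.* By (2), $F(\Omega)=\sum_jz_jv_j\cdot(G-G^{(j)})$. Write $z=z'+z''$ with $|z'|_1+R|z''|\le1$, and put $\mu_j=|z_j'|$. Let $T_j$ be the point of $[1-\mu_j,1+\mu_j]$ nearest to $T^{(j)}$. The point $((z')^{[j]},T_j)$ lies in the cone, and by (3) and (8) it is within $C/R$ of $(z^{(j)},T^{(j)})$.

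Replacing the leading factor $z_j$ by $z'_j$ costs at most $C\sum_j|z_j''||z_j|\le C/R$. Next, replacing $G$ by $G(z',1)$ and $G^{(j)}$ by $G((z')^{[j]},T_j)$ costs at most $C\sum_j\mu_j/R$. Therefore $F(\Omega)\ge J-C/R$, where, with $w_i=w(\mu_i)$,
$$
J=\sum_j\mu_j^2w_j-\sum_{i\ne j}\mu_i\mu_j\,|w(\mu_i/T_j)-w_i| .
$$
If $\sqrt s>\delta$ and $R$ is large, then $\max_j\mu_j\ge|z'|^2\ge2d$. We will show that
$$
J\ge\gamma\,1\{\max_j\mu_j\ge2d\}-6\epsilon'|z'|^4. \tag{9}
$$
This proves the lemma, because $|z'|^4\le s^2+C/R$, and we may choose $R$ so that $C/R\le(\epsilon/2)(\mu_0/4)^4\le\epsilon s^2/2$.

*Proof of (9).* If some $\mu_j=1$, the others vanish and $J=d$. Otherwise put $o_j=\mu_j/(1-\mu_j)$, so that $|1/T_j-1|\le o_j$, and put $\tilde w_i=w_i1\{\mu_i<2d\}$. Varying the two factors of $w$ in turn gives
$$
|w(\mu_i/T_j)-w_i|\le o_j\tilde w_i+\epsilon'\mu_i|\log T_j|/T_j .
$$
(If $\mu_i\ge2d$, the left side is zero since $T_j\le2$.) For each $j$,
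$$
\mu_j\frac{|\log T_j|}{T_j}\sum_{i\ne j}\mu_i^2\le6\mu_j^2|z'|^2 .
$$
For $\mu_j\le1/2$, this holds because $|\log T_j|/T_j\le4\mu_j$. For $\mu_j>1/2$, we have $\sum_{i\neq j}\mu_i^2\le\min\{T_j^2,1/4\}$, so the left side is at most $1/e<6/16$.

It follows that $J\ge J_0-6\epsilon'|z'|^4$, where $J_0=\sum_j\mu_j^2w_j-\sum_{i\ne j}\mu_i\mu_jo_j\tilde w_i$. Let $\mu_*=1-\sum_i\mu_i\ge0$. Since $\mu_j^2=\mu_jo_j(\mu_*+\sum_{i\ne j}\mu_i)$,
$$
J_0=\mu_*\sum_j\mu_jo_jw_j+\sum_{i<j}\mu_i\mu_j\big[o_j(w_j-\tilde w_i)+o_i(w_i-\tilde w_j)\big].
$$
Each bracket is at least $(o_j-o_i)(w_j-w_i)\ge0$, so $J_0\ge0$.

Suppose that, say, $\mu_1\ge2d$, and keep only the terms involving index $1$. They form a convex combination, with weights $\mu_*/(1-\mu_1)$ and $\mu_i/(1-\mu_1)$ for $i\neq1$, of the number $\mu_1^2d\ge\gamma$ and the numbers
$$
\mu_1^2(d-\tilde w_i)+\mu_1(1-\mu_1)o_iw_i\ge4d^2(d-w_i)+2dw_i^3\ge d^4/4 .
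$$
Here we used $1-\mu_1\ge w_i$ and $o_i\ge w_i$, and then considered $w_i\le d/2$ and $w_i>d/2$ separately. This proves (9). $\square$

### 3.5 A gain for every response vector

We now combine the pieces.

**Theorem 3.** *For every $\kappa>0$ there are $\eta,c_0>0$ such that each design satisfying (1) admits a rule $\Gamma$ with*
$$
F(\Gamma)\ge c_0W,\qquad|\Gamma|_h^2\le\min\{F(\Gamma)/3,\ s\}\qquad\text{for all }Y\in\mathbb R^N .
$$
*In particular, its sum of squared leave-one-out errors is below that of least squares by at least $c_0(\sum_jh_jr_j^2)^2/(2|Y|^2)$.*

*Proof.* For $\alpha\in(0,1)$, let $D=|b|^2+\alpha^2M^2$, so that $\alpha^2T^2\le D\le2T^2$. The rule $\Gamma'_j=U_j/D^{(j)}$ satisfies
$$
F(\Gamma')=\frac{F(U)}{D}+\frac1D\sum_jz_j\Gamma_j'\,(D-D^{(j)}). \tag{10}
$$
In the next three steps, no constant depends on $R$.

*A bound for all $Y$.* The definitions give $|U_j|\le Cs^{(j)}T^{(j)}$. Also $s^{(j)}/T^{(j)}\le Cs/T$. This is clear if $T^{(j)}\ge T/2$. Otherwise (8) gives $T\le4\sqrt s$, and we use $s^{(j)}/T^{(j)}\le\sqrt{s^{(j)}}$. Hence $|\Gamma'_j|\le C_\alpha s/T$. Since $|D-D^{(j)}|\le C|z_j|T$, Lemma 2 and (10) give
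$$
F(\Gamma')\ge-C_\alpha s^2/T^2. \tag{11}
$$

*The size of $\Gamma'$.* Let $\bar U_j$ be $U_j$ with all superscripts $(j)$ removed, including those in $\xi_j$. Lemma 1 and (2) give $\sum_jh_j(a_{ij}\cdot b)^2\le4|b|^2$ for every $i$. Together with (2) and (5), this yields $|\bar U|_h\le CsT$. Moreover $|U_j-\bar U_j|\le C|z_j|\sqrt s\,T$, so
$$
\Big|\Gamma'_j-\frac{\bar U_j}D\Big|\le\frac{|U_j-\bar U_j|+|\Gamma'_j|\,|D-D^{(j)}|}{D}\le C_\alpha\frac{|z_j|\sqrt s}{T}.
$$
Thus $|\Gamma'|_h\le C_\alpha s/T$.

*The case $\sqrt s\le\delta T$.* Put $\vartheta=\alpha+\eta+\delta/\alpha$, and suppose it is small. Since $\sqrt s\le\vartheta\sqrt D$, Lemma 1 and (8) give $D^{(j)}/D=1+O(\vartheta)$ and
$$
D-D^{(j)}=2z_j\,b\cdot v_j+O(\vartheta|z_j|\sqrt D),\qquad
\Gamma'_j=-\frac{b^T(sI-S)v_j}{D}+O\Big(\frac{\vartheta s}{\sqrt D}+\frac{s|Z|}{D}\Big).
$$
So the last term of (10) equals
$$
-\frac{2\,b^T(sI-S)Sb}{D^2}+O\Big(\frac{\vartheta s^2}{D}+\frac{s^2|Z|}{D^{3/2}}\Big).
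$$
The eigenvalues of $(sI-S)S$ are at most $s^2/4$, so the leading term is at least $-s^2/(2D)$. The error involving $Z$ is at most $\lambda s|Z|^2/(2D)+Cs^3/D^2$. By Lemma 2,
$$
F(\Gamma')\ge(0.15-C\vartheta)s^2/D .
$$
Fix $\alpha$ and then $\delta$ so that, for all small $\eta$, this is at least $0.05\,s^2/T^2$.

*Conclusion.* Take $\gamma$ from Lemma 3 and $C_\alpha$ from (11). Put $\Lambda'=(C_\alpha+1)/\gamma$ and $\epsilon=0.01/\Lambda'$. Choose $R$ as in Lemma 3, and finally choose $\eta$. Since $T^2\ge s^2/T^2$, the rule $\Gamma'+\Lambda'\Omega$ has $F\ge0.04\,s^2/T^2$ for every $Y$. Its squared norm is at most $Cs^2/T^2$. As $s\le T^2\le R^2(A^2+s)$, a small enough constant multiple of it has the required properties. The last statement follows from (4) and $A^2+s\le2|Y|^2$. $\square$

The dimension enters through a single comparison. Lemma 2 gains about $1-1/p$, and dividing by $D$ loses $1/2$.

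## 4 Safe bias reduction with three or more covariates

### 4.1 Adding one feature

We now spend the surplus $c_0W$. Let $u\in\mathbb R^N$ be a unit vector with $Hu=0$ and $u_j^2\le\rho h_j$ for all $j$. Its least squares coefficient is $\zeta=u\cdot Y$. Given $\varepsilon\in(0,1)$, we damp this coefficient by setting
$$
m=\min\Big\{1,\ \frac{\varepsilon^2}{\rho^2}\,\frac{\zeta^2}{A^2+\zeta^2}\Big\},\qquad\Psi=m\zeta,\qquad q=\sqrt m\,|\zeta| .
$$
Note that $\rho m\le\varepsilon$ always. The factors $\theta_j$ below will allow $u$ to be chosen from the data.

**Lemma 4.** *Let $|\theta_j-1|\le N^{-1/2}$, $\Theta_j=\theta_ju_j\Psi^{(j)}/\sqrt{h_j}$ and $\nu=\min\{q^2+W,s\}$. For an absolute constant $C$,*
$$
F(\Theta)\ge q^2-C\sqrt\varepsilon\,(\nu+q\sqrt\nu),\qquad|\Theta|_h\le(1+N^{-1/2})\,q+C\sqrt{\varepsilon\nu}. \tag{12}
$$

*Proof.* We have $|\zeta^{(j)}-\zeta|=|u_je_j|\le2\sqrt\rho|z_j|$ and $|A^{(j)}-A|\le3|z_j|$. Regard $\Psi$ as a function of $(\zeta,A)$. Then $|\partial_\zeta\Psi|\le3m$. Where $m<1$ we have $|\zeta|/\sqrt{A^2+\zeta^2}\le\min\{1,\rho/\varepsilon\}$, so $|\partial_A\Psi|\le2m\sqrt{\rho/\varepsilon}$ almost everywhere. Let $\bar m$ be the supremum of $m$ on the $N$ segments from $(\zeta,A)$ to $(\zeta^{(j)},A^{(j)})$. Then
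$$
|\Psi^{(j)}-\Psi|\le C\bar m\sqrt{\rho/\varepsilon}\,|z_j| .
$$

We claim that $\rho\bar ms\le C\varepsilon\nu$. Certainly $\rho\bar ms\le\varepsilon s$, which settles the case $A^2\le36s$, where $s\le37W$. Otherwise the second coordinate is at least $A/2$ on every segment, and so $\sqrt{\bar m}\le2\sqrt m+4\varepsilon\sqrt{s/\rho}/A$. The claim then follows from $\rho ms\le\varepsilon qs/A$ and $s^2/A^2\le2W$.

Since $\sum_jr_ju_j\Psi=q^2$ and $|r_ju_j|\le\sqrt\rho|z_j|$,
$$
\begin{aligned}
|F(\Theta)-q^2|&\le2\sum_j|r_ju_j|\,|\Psi^{(j)}-\Psi|+\frac{|\Psi|}{\sqrt N}\sum_j|r_ju_j|\\
&\le C\rho\bar ms/\sqrt\varepsilon+q\sqrt{\rho ms}.
\end{aligned}
$$
Similarly $|\Theta|_h\le(1+N^{-1/2})|\Psi|+C\rho\bar m\sqrt{s/\varepsilon}$. Now use the claim, together with $|\Psi|\le q$ and $\rho\bar m\le\varepsilon$. $\square$

### 4.2 A safe procedure and its limiting gain

For a function $u$, let $\rho(u)=\operatorname{ess\,sup}u^2/\ell$.

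**Theorem 4.** *For every $p\ge3$ there is a safe procedure such that, for every standard $P$ with $g\neq0$,*
$$
\mathrm{ErrR}(\hat f_n)\le\mathrm{ErrR}(\hat f_n^{\rm ls})-\mathrm{Gain}(P)+o(1),
$$
*where*
$$
\mathrm{Gain}(P)=\sup_u\ \langle g,u\rangle^2\min\Big\{1,\ \frac{c\,\langle g,u\rangle^2}{\rho(u)^2\|f\|^2}\Big\}.
$$
*The supremum is over all $u$ orthogonal to the linear functions with $\|u\|=1$ and $\rho(u)<\infty$. The constant $c>0$ depends only on $\omega(Q)$.*

*Proof.*

*Construction.* To predict at $x_0$, form the design $X$ with the $N=n+1$ rows $x_0,\dots,x_n$. Call it *good* if it has full rank, nonzero rows and $\omega(X)>0$, and satisfies (1). Here $\kappa$ is the largest power of $1/2$ not exceeding $\omega(X)$, and $\eta$ is given by Theorem 3. If the design is not good, predict by least squares.

On a good design we use the rule $\Gamma+\Theta$, where $\Gamma$ comes from Theorem 3 and $\Theta$ is defined as follows. Fix continuous functions $\chi_1,\chi_2,\dots:\mathbb R^p\to[-1,1]$ that are uniformly dense among the compactly supported ones. Let $\phi_k\in\mathbb R^N$ have entries $\sqrt{h_j}\chi_k(x_j)$, and set
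$$
u_k=\frac{(I-H)\phi_k}{|(I-H)\phi_k|},\qquad\rho_k=\frac{(1+|H\phi_k|)^2}{|(I-H)\phi_k|^2}.
$$
Then $u_{kj}^2\le\rho_kh_j$, so Section 4.1 defines $\zeta_k,\Psi_k,q_k$. If $(I-H)\phi_k=0$, we set these and $u_k$ to zero.

Let $\hat\eta^2=\max_jh_j$, and let $\tilde Y$ be $Y$ with entries clipped at $\pm\hat\eta^{-1/2}$. Define probabilities
$$
\pi_k\propto2^{-k}\exp\Big(\frac{q_k(\tilde Y)}{20\sqrt{N\hat\eta}}\Big).
$$
Define $\pi_{kj}$ in the same way, with the $j$th entry of $\tilde Y$ set to zero. Then
$$
\Theta_j=\sum_k\pi_{kj}\,u_{kj}\Psi_k^{(j)}/\sqrt{h_j}
$$
does not depend on $y_j$. The prediction is
$$
\hat f_n(x_0)=\hat f^{\rm ls}_n(x_0)+(1-h_0)\sqrt{h_0}\,(\Gamma_0+\Theta_0).
$$

*Safety.* As a function of $(\zeta,A)$, the quantity $q$ satisfies $|\partial_\zeta q|\le2\sqrt m\le2\min\{1,\rho^{-1/2}\}$ and $|\partial_Aq|\le1$. Zeroing one entry of $\tilde Y$ changes $\zeta_k$ by at most $\sqrt{\rho_k\hat\eta}$ and $A$ by at most $3\sqrt{\hat\eta}$. So it changes each $q_k$ by at most $5\sqrt{\hat\eta}$, and hence $|\pi_{kj}/\pi_k-1|\le N^{-1/2}$.

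Apply Lemma 4 to each $k$ with $\theta_j=\pi_{kj}/\pi_k$, and average with weights $\pi_k$. By Cauchy–Schwarz, (12) holds for $\Theta$ with $q^2=\sum_k\pi_kq_k(Y)^2$.

Let $\mathcal D$ be the decrease in the sum of squared leave-one-out errors. We use (4), Theorem 3, $\nu\le q^2+W$, $N\ge100$, and $|\Gamma+\Theta|_h^2\le3|\Gamma|_h^2+\frac32|\Theta|_h^2$. These give
$$
\mathcal D\ge c_0W+\big(2-\tfrac32(1.1)^2\big)q^2-C\sqrt\varepsilon\,(q^2+W).
$$
Fix $\varepsilon=\varepsilon(\kappa)$ small enough that the right side is nonnegative. On designs that are not good, $\mathcal D=0$.

The whole construction is equivariant under permutations of the $N$ observations. By exchangeability,
$$
\mathrm{ErrR}(\hat f_n)+\mathbb E\mathcal D/N=\mathrm{ErrR}(\hat f_n^{\rm ls}) \tag{13}
$$
for every $P$ and $n$. Since $\mathcal D\ge0$, the procedure is safe.

*Gain.* Let $P$ be standard. Almost surely $\hat\eta\to0$ and, by the uniform law of large numbers, $\omega(X)\to\omega(Q)>0$. So the design is eventually good, and $\kappa$ eventually takes at most two values, determined by $\omega(Q)$. The following argument applies to each value, and we take $c$ to be the smaller value of $\varepsilon^2/2$.

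This time we use $\nu\le s\le\hat\eta^2|Y|^2$ in (12). Together with $F(\Gamma)\ge0$, $|\Gamma|_h^2\le s$, $q\le|Y|$ and $N^{-1/2}\le\hat\eta$, it gives
$$
\mathcal D\ge q^2-C\hat\eta|Y|^2=q^2-o_P(N).
$$

Fix an index $k$ and a number $\iota>0$. The indices $l$ with $q_l(\tilde Y)<q_k(\tilde Y)-\iota\sqrt N$ have total weight at most $2^k\exp(-\iota/(20\sqrt{\hat\eta}))$, which tends to zero. Each $q_l$ is $3$-Lipschitz in $Y$, and $|Y-\tilde Y|^2=o_P(N)$. Thus $\mathcal D\ge q_k(Y)^2-o_P(N)$ for every fixed $k$.

It remains to evaluate $q_k$. The quantity $A$ is a seminorm of $Y$ bounded by $|Y|$. By (5), it satisfies
$$
\mathbb E\big[A(Y-f(X))^2\,\big|\,X\big]\le5\hat\eta^2\sum_j\mathrm{Var}(y_j|x_j)=o_P(N).
$$
Hence $A^2/N\le\|f\|^2+o_P(1)$.

Put $\phi=\sqrt\ell\,\chi_k$, with linear projection $\phi_L$, and suppose $\phi\ne\phi_L$. Since $Nh_j/\ell(x_j)\to1$ uniformly in $j$, the law of large numbers gives
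$$
\rho_k\to\frac{(1+\|\phi_L\|)^2}{\|\phi-\phi_L\|^2},\qquad\frac{\zeta_k}{\sqrt N}\to\frac{\langle g,\phi\rangle}{\|\phi-\phi_L\|}.
$$
In particular $(A^2+\zeta_k^2)/N\le2\|f\|^2+o_P(1)$.

Given $u$ as in the theorem, we can choose $k$ so that $\phi$ is arbitrarily close to $u/\sqrt{\rho(u)}$ in $L^2(Q)$. The two limits are then arbitrarily close to $\rho(u)$ and $\langle g,u\rangle$. Since $\mathcal D\ge0$, Fatou's lemma gives $\liminf_n\mathbb E\mathcal D/N\ge\mathrm{Gain}(P)$, and (13) completes the proof. $\square$

The theorem has the following consequences.

**Corollary 1.** *Let $p\ge3$, and let $P$ be standard with $f$ nonlinear.*

1. *$\mathrm{Gain}(P)>0$.*
2. *If $g^2\le\sqrt c\,\|g\|^3\,\ell/\|f\|$ almost everywhere, then $\mathrm{Gain}(P)=\|g\|^2$, which is the entire limiting bias.*
3. *Let the covariates be centered normal and the noise independent normal. Let $f=\sqrt\ell\,1_{\mathcal A}$, for a set $\mathcal A=-\mathcal A$ of total leverage $L=\mathbb E[\ell1_{\mathcal A}]$. Then our procedure removes at least a fraction $\min\{1,cL^2\}$ of the limiting bias, with $c$ an absolute constant. No safe procedure removes more than a fraction $2\sqrt{eL}$, and none is consistent if $L<1/e$.*

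*Proof.* For (1), clip $g$ at $\pm t\sqrt\ell$, subtract the linear projection and normalize. The resulting $u$ has $\rho(u)<\infty$, and $\langle g,u\rangle\ne0$ for large $t$. For (2), take $u=g/\|g\|$. In (3), $f$ is even, so $g=f$. Moreover $\|g\|^2=\mathbb E|g|\sqrt\ell=L$ and $\rho(g/\|g\|)=1/L$. Now apply Theorems 2 and 4. $\square$

In the setting of part (3), safe consistency is impossible for $L<1/e$ and is achieved for $L\ge c^{-1/2}$. So the threshold is a total leverage of constant order, out of the $p$ units available.

## 5 Discussion

With at least three covariates, doing asymptotically better than every linear predictor on nonlinear problems does not require doing worse than least squares on any problem. We close with some limitations and open questions.

**The exact removable fraction.** Theorems 1 and 4 settle the dimensions in which a safe gain is possible. Theorems 2 and 4 agree on the scale of leverage at which a substantial gain begins in Corollary 1(3), but they give different powers of $L$ for small $L$. Our lower bound also weakens as the linear part $f_L$ grows. We do not know whether this dependence is necessary.

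**Size of the constants.** The logarithmic cutoff in Lemma 3 makes $\eta$ and $c$ extremely small. The procedure therefore departs from least squares only for very large $n/p$. Since $\rho(u)\ge1/p$, the complete removal of bias in Corollary 1 also needs very large $p$. A version with usable constants would be of real interest.

**Discrete designs.** Safety holds for all designs, but our gain needs overlap, which is used only through (7). In a one-way layout, the left side of (7) vanishes for every $S$ that can occur, and least squares reduces to a vector of group means. It would be useful to know whether the failure of (7) describes exactly the designs on which no safe gain exists.
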